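# A Chebyshev error floor for multitask adaptation over networks with common latent representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask diffusion LMS lets $N$ agents cooperate to estimate a latent component shared by their length-$L$ parameter vectors. This work asks how accurately any method can estimate that component from $n<L$ samples per agent. The regressors are circular Gaussian, with unknown node-specific covariance matrices whose eigenvalues lie in $[1/\kappa,1]$. The parameter vectors have norm at most $r$. LMS with Chebyshev step sizes, followed by averaging, has mean error at most $r/\tau$, where $\tau=T_n\big(\frac{\kappa+1}{\kappa-1}\big)$ and $T_n$ is the Chebyshev polynomial. We show that this value is an error floor even for centralized estimators with noiseless data. Let $L\to\infty$ with $\kappa$, $r$, the noise level and the latent dimension fixed. For fixed $n$, the minimax root-mean-square error converges to $r/\tau$ whenever $N\gg L^{n-1}$ and $\log N=o(L)$. If the latent component is exactly common and $n\tau\log L=o(L)$, the floor disappears when $\log N$ is between the orders $L/(n\tau)$ and $n^2L/\tau$. If the latent components may differ by any fixed amount, the floor persists for every $N$ and every $n=o(\sqrt L)$.

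## I. Introduction

Agents in an adaptive network cooperate so that each of them can learn from fewer measurements [2]. In single-task problems, agents can fully replace time: one measurement per agent is enough if there are sufficiently many agents. In multitask problems, each new agent also brings new unknowns, and it is less clear what a large network can achieve.

Several strategies address networks in which only part of the parameter vector is shared. Chen, Richard and Sayed [1] assume that the tasks have a common component in a known subspace, together with node-specific components. They derive two diffusion algorithms, one for exact agreement in the subspace and one for norm-bounded disagreement, and they establish convergence in the mean. Related models appear in node-specific estimation [3], learning under subspace constraints [4], and partially personalized federated learning [5]. The strategies in [4] attain centralized steady-state performance for small step sizes. Such results do not say how much can be learned early on, while each agent still has fewer samples than unknowns.

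In statistical terms, this is an incidental parameter problem [6] with high-dimensional nuisance parameters. The closest results concern a single regression with unknown covariance. Verzelen and Gassiat [7] show that ignorance of the covariance can prevent estimation of the signal-to-noise ratio. Kong and Valiant [8] estimate the noise variance through polynomial approximation of the inverse covariance, and prove sample-complexity lower bounds. Lu [9] obtains the minimax rate for a linear functional when dimension and sample size are proportional. In those lower bounds, two hypotheses need to be hard to distinguish from one data set. Here they must remain so after exponentially many, or arbitrarily many, independent repetitions.

Chebyshev polynomials also describe the oracle complexity of linear systems [10], and they control the bias of average effects in short logit panels [11]. The oracle bounds restrict how an algorithm accesses the problem, whereas our estimators see all raw data.

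This paper determines how far the transient behavior of the algorithms in [1] can be improved, for Gaussian regressors with unknown node-specific covariances. Its contributions are as follows.

- A constant step size contracts the worst-case mean error by at best $(\kappa-1)/(\kappa+1)$ per sample. Chebyshev step sizes reduce the mean error after $n$ samples to $r/\tau$ (Theorem 1).
- For an exactly common component, no estimator improves asymptotically on $r/\tau$ while $\log(NL)=o(L/(n\tau))$ (Theorem 3). If $n\tau\le L$, a weighted LMS scheme does improve on it once $\log N\gg n^2L/\tau$ (Theorem 2).
- For norm-bounded disagreement and $n=o(\sqrt L)$, no network size removes the floor. We construct two populations of agents with different mean latent components and identical data distributions (Theorem 4 and Corollary 1).

Theorem 1 combines Young's step sizes [12] with a bias and variance calculation of the kind used in [8]. It serves to show that the lower bounds are sharp. We also use the two-prior method [13], Chebyshev alternation as in [10], and reduction by rotational invariance as in [14]. Theorem 2 is in the spirit of functional differencing [15] and of identification from rare regressor values [16]. The main new device is to randomize the eigenvalue multiplicities of the covariance matrices so that they conceal a change in the common component.

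Section II states the estimation problem. Section III presents two algorithms. Section IV analyzes them and proves the lower bounds. Section V gives a numerical illustration, and Section VI concludes.

**Notation.** Regressors are row vectors, and all other vectors are columns. The symbol $(\cdot)^*$ denotes conjugate transposition, $\|\cdot\|$ is the Euclidean or spectral norm, $e_1$ is the first coordinate vector, and $\mathrm j=\sqrt{-1}$. The total variation distance between probability laws takes values in $[0,1]$.

## II. Estimating the common component over multitask networks

### A. Data model

At times $i=1,\dots,n$, node $k$ observes a regressor $x_{k,i}$ of length $L$ and the scalar

$$d_k(i)=x_{k,i}w_k^o+z_k(i).\tag{1}$$

**Assumption 1** (Independent Gaussian data). All regressors and noise samples are independent, zero-mean and circular complex Gaussian, with $\mathbb E\{x_{k,i}^*x_{k,i}\}=R_k$ and $\mathbb E|z_k(i)|^2=\sigma^2\ge0$.

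This assumption is in force throughout.

### B. Subspace constraints and minimax risk

Let $\Theta=[\theta_1,\dots,\theta_M]$ be an orthonormal basis of the known latent subspace. The quantity to estimate is

$$u^o=\frac1N\sum_{k=1}^N\Theta^*w_k^o .$$

For $\kappa>1$, $r>0$ and $\nu\ge0$, let $\mathcal C(\nu)$ be the class of networks satisfying

$$\kappa^{-1}I\preceq R_k\preceq I,\qquad \|w_k^o\|\le r,\qquad \frac1N\sum_{k=1}^N\|\Theta^*w_k^o-u^o\|^2\le\nu^2.\tag{2}$$

The case $\nu=0$ corresponds to the first formulation in [1], in which node-specific components are orthogonal to the latent subspace. The case $\nu>0$ corresponds to the second formulation, with norm-bounded projections. The radius $r$ bounds the initial error of an algorithm started at zero.

An estimator $\hat u$ is any measurable function of all $Nn$ samples. It may use $\Theta,\kappa,r,\nu,\sigma$, but it does not know the matrices $R_k$. The minimax risk is

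$$\mathcal R(\nu)=\inf_{\hat u}\ \sup_{\mathcal C(\nu)}\ \mathbb E\|\hat u-u^o\|^2 .$$

A lower bound on $\mathcal R(\nu)$ therefore applies to every topology and every combination rule.

Both sources of uncertainty are needed for a floor to appear. If $R_k$ were known, the average of $\Theta^*R_k^{-1}x_{k,1}^*d_k(1)$ would be unbiased, with variance at most $M\kappa(r^2+\sigma^2)/N$. If all $w_k^o$ were equal, pooled least squares would be unbiased for $Nn>L$.

### C. The Chebyshev level

Define

$$\gamma=\frac{\kappa+1}{\kappa-1},\qquad \tau=T_n(\gamma),\qquad \delta=\frac r\tau,\qquad q(\lambda)=\frac1\tau\,T_n\!\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big).$$

Then $q(0)=1$, $|q|\le1/\tau$ on $[1/\kappa,1]$, and $\gamma\le\tau\le(2\gamma)^n$. For large $n$,

$$\delta\sim2r\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n .$$

For comparison, run either algorithm of [1] from zero, with identity gain matrix and constant step size $\mu$. If $R_k=\lambda I$ and $w_k^o=r\theta_1$ at all nodes, its mean error has norm $r|1-\mu\lambda|^n$ for any combination matrix. For $\lambda=1/\kappa$ or $\lambda=1$, this is at least $r/\gamma^n$.

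## III. Solution algorithms

Both algorithms use the local LMS recursion

$$\psi_{k,i}=\psi_{k,i-1}+\mu_i\,x_{k,i}^*\big[d_k(i)-x_{k,i}\psi_{k,i-1}\big],\qquad\psi_{k,0}=0,\tag{3}$$

followed by a network average. On a connected network, repeated doubly stochastic combinations compute this average to any accuracy without further samples.

### A. LMS with Chebyshev step sizes

**Algorithm A.** Let $1/\mu_1,\dots,1/\mu_n$ be the roots of $q$. Run (3) and return $\hat u=\frac1N\sum_k\Theta^*\psi_{k,n}$.

This is the first algorithm of [1] with varying step sizes and with combination deferred to the end.

### B. LMS with energy weighting

If the latent component is exactly common, any weighted average of the nodes' latent components equals $u^o$. The second algorithm uses this freedom. Its purpose is to locate the end of the floor, and it is not intended for practical use.

Let $\varrho=\big(\frac{\kappa-1}{68\kappa\tau}\big)^n$. For complex $\zeta$ with $|\zeta|=\varrho$, define complex step sizes, listed in lexicographic order, by

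$$\frac{1-\zeta q(\lambda)}{1-\zeta}=\prod_{i=1}^n\big(1+\mu_i(\zeta)\lambda\big).\tag{4}$$

Let $\psi_{k,n}(\zeta)$ be the resulting output of (3), and introduce the weight

$$a_k(\zeta)=(1-\zeta)^{-L}\exp\Big(-\sum_{i=1}^n\mu_i(\zeta)\|x_{k,i}\|^2\Big).$$

For an integer $G\ge1$, let $\mathcal S[f]$ be the average of $f(\zeta)\sum_{p=0}^G\zeta^{-p}$ over the circle $|\zeta|=\varrho$. If $f$ is analytic on the closed disk, $\mathcal S[f]$ is the sum of its Taylor coefficients of orders $0,\dots,G$.

**Algorithm B.** Node $k$ computes $V_k=\mathcal S[a_k]$ and $U_k=\mathcal S[a_k\Theta^*\psi_{k,n}]$. Let $\bar V$ and $\bar U$ be their network averages. Return the projection of $\bar U/\bar V$ onto the ball of radius $r$, or zero if $\bar V=0$.

## IV. Performance analyses and lower bounds

### A. Performance of the algorithms

At a given node, with the node index dropped, the error $v_i=w^o-\psi_i$ satisfies

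$$v_i=(I-\mu_ix_i^*x_i)v_{i-1}-\mu_ix_i^*z(i),\qquad v_0=w^o.\tag{5}$$

**Theorem 1** (Attaining the floor). For every $\nu\ge0$ and every network in $\mathcal C(\nu)$, Algorithm A satisfies $\|\mathbb E\hat u-u^o\|\le\delta$ and

$$\mathbb E\|\hat u-u^o\|^2\le\delta^2+\frac{2M\kappa^{2n}(1+L)^{n-1}(r^2+\sigma^2)}{N}.$$

*Proof.* By (5), $\mathbb Ev_n=q(R)w^o$, which has norm at most $\delta$. This proves the first claim.

Write $v_i=(I-\mu_iR)v_{i-1}-\mu_is_i$. Given the past, $s_i$ has zero mean. By the Gaussian fourth-moment formula, its conditional covariance is $(v_{i-1}^*Rv_{i-1}+\sigma^2)R$. Since $\mu_i\le\kappa$ and $\|I-\mu_iR\|\le\kappa$, the numbers $b_i=\mathbb E\|v_i\|^2+\sigma^2$ satisfy $b_i\le\kappa^2(1+L)b_{i-1}$. The $s_i$ are uncorrelated, so

$$\mathbb E\|\Theta^*(v_n-\mathbb Ev_n)\|^2\le M\sum_{i=1}^n\kappa^{2(n-i+1)}b_{i-1}\le2M\kappa^{2n}(1+L)^{n-1}(r^2+\sigma^2).$$

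Averaging over the independent nodes gives the second claim. ∎

**Theorem 2** (Passing below the floor). There is a constant $C$, depending only on $\kappa$, with the following property. If $0<\epsilon\le1$ and

$$\log N\ge Cn^2\Big(\frac L\tau+\log\frac2\epsilon\Big),\tag{6}$$

then Algorithm B, with a suitable $G$, has risk at most $\epsilon^2(r^2+\sigma^2)$ on $\mathcal C(0)$.

*Proof.* Put $\Lambda=L/\tau$. The constants $C_1,C_2,C_3$ below depend only on $\kappa$.

*Step sizes.* For complex $y$ we have $|T_n(y)|\le(2+2|y|)^n$. Hence

$$|q(\lambda)|\le\big(4\kappa(1+|\lambda|)/(\kappa-1)\big)^n .$$

A root $\lambda$ of (4) has $|q(\lambda)|=1/\varrho$, so $1+|\lambda|\ge17\tau$. It follows that $|\mu_i(\zeta)|\le1/(16\tau)$.

*Means.* For complex $\mu$ with $|\mu|<1$, Gaussian integration gives

$$\mathbb E\,e^{-\mu\|x\|^2}=\frac1{\det(I+\mu R)},\qquad \mathbb E\big\{e^{-\mu\|x\|^2}(I-\mu x^*x)\big\}=\frac{(I+\mu R)^{-1}}{\det(I+\mu R)}.$$

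Using (4), (5) and independence, we obtain $\mathbb E\,a(\zeta)=f(\zeta)$ and $\mathbb E\{a(\zeta)v_n(\zeta)\}=(1-\zeta)g(\zeta)$, where

$$f(\zeta)=\frac1{\det(I-\zeta q(R))},\qquad g(\zeta)=f(\zeta)\,(I-\zeta q(R))^{-1}w^o .$$

Denote their Taylor coefficients by $f_p$ and $g_p$, and note that the $f_p$ are real. Since $\Theta^*w^o=u^o$ at every node, and since the coefficients of $(1-\zeta)g$ telescope,

$$\mathbb EV=\sum_{p=0}^Gf_p,\qquad\mathbb E\{Vu^o-U\}=\Theta^*g_G .$$

On the disk $|\zeta|\le\sqrt\gamma$ we have $\|\zeta q(R)\|\le\sqrt\gamma/\tau\le\gamma^{-1/2}<1$. Moreover, $(1-\sqrt\gamma/\tau)^{-L-1}\le e^{C_1\Lambda}$. Cauchy's estimates therefore give

$$|f_p|\le e^{C_1\Lambda}\gamma^{-p/2},\qquad\|g_p\|\le re^{C_1\Lambda}\gamma^{-p/2}.$$

Also, $\sum_{p\ge0}f_p=f(1)\ge(1+1/\tau)^{-L}\ge e^{-\Lambda}$. Choose $G=\lceil C_2(\Lambda+\log(2/\epsilon))\rceil$ with $C_2\ge1$ large enough. Then, at every node,

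$$\mathbb EV\ge\tfrac12e^{-\Lambda},\qquad\|\mathbb E\{Vu^o-U\}\|\le\tfrac18\epsilon re^{-\Lambda}.\tag{7}$$

*Second moments.* Let $\Xi=\sum_i\|x_i\|^2/(16\tau)$, and let $z$ collect the node's noise samples. Then $|a(\zeta)|\le e^{\Lambda+\Xi}$. By (5),

$$\|v_n(\zeta)\|\le e^{\Xi}\big(r+\sqrt\Xi\,\|z\|\big)\le e^{2\Xi}(r+\|z\|).$$

We have $\mathbb Ee^{6\Xi}\le(1-\frac3{8\tau})^{-nL}\le e^{n\Lambda}$. The kernel of $\mathcal S$ is bounded by $(G+1)\varrho^{-G}$, and $\log(1/\varrho)=O(n^2)$. Consequently,

$$\mathbb E|V|^2\le e^{C_3n^2G},\qquad\mathbb E\|Vu^o-U\|^2\le e^{C_3n^2G}(r^2+\sigma^2).\tag{8}$$

*Risk.* If $|\bar V|\ge e^{-\Lambda}/4$, the error is at most $4e^\Lambda\|\bar Vu^o-\bar U\|$. Otherwise it is at most $2r$. From (7), (8) and Chebyshev's inequality,

$$\mathbb E\|\hat u-u^o\|^2\le\frac{\epsilon^2r^2}4+\frac{80\,e^{2\Lambda+C_3n^2G}(r^2+\sigma^2)}N .$$

Condition (6) with $C$ large enough completes the proof. ∎

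### B. Lower bound for an exactly common component

A *prior* is a distribution on pairs $(R,w)$ such that $\kappa^{-1}I\preceq R\preceq I$, $\|w\|\le r$, and $\Theta^*w=ue_1$ for a real scalar $u$. Its *data law* is the distribution of the $n$ samples at one node when $(R,w)$ is drawn once from the prior.

**Lemma 1.** Let $L-M\ge12n$ and $0<\eta<1$. There are two priors under which, respectively, $u=(1-\eta)\delta$ and $u=-(1-\eta)\delta$ with probability one, and whose data laws are within total variation distance

$$8L^2\exp\Big(-\frac{\eta(L-M)}{128\,n\tau}\Big).$$

The proof is in Appendix B and uses the family of models built in Appendix A.

**Theorem 3** (Floor under exact agreement). If $L-M\ge12n$ and $0<\eta<1$, then for every $N$ and every $\sigma\ge0$,

$$\mathcal R(0)\ge(1-\eta)^2\delta^2\Big[1-8NL^2\exp\Big(-\frac{\eta(L-M)}{128\,n\tau}\Big)\Big].$$

*Proof.* Choose a sign uniformly at random, and draw the nodes independently from the corresponding prior of Lemma 1. The network belongs to $\mathcal C(0)$ and has $u^o=\pm c$, where $c=(1-\eta)\delta e_1$. The distance $\mathrm{TV}$ between the two laws of the network data is at most $N$ times the bound in the lemma. Since $\|\hat u-c\|^2+\|\hat u+c\|^2\ge2\|c\|^2$, integration against the minimum of the two laws shows that the average risk is at least $\|c\|^2(1-\mathrm{TV})$. ∎

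### C. Lower bound for norm-bounded projections

When the latent components may differ, the two data laws can be made equal.

**Lemma 2.** Let $L-M\ge3n+1$, $0<\eta<1$, and

$$J=\Big\lfloor\frac{L-M-1}n\Big\rfloor-2,\qquad\delta_\eta=\delta\Big(\frac1{1-\eta}+\frac{2n}{\eta J}\Big)^{-1}.$$

There are two priors $\Pi_+$ and $\Pi_-$ with the same data law such that:

1. $|u|\le(1-\eta)\delta+\eta r$ under both priors;
2. their means of $u$ differ by $2\delta_\eta$;
3. under $\Pi_\pm$, we have $|u\mp\delta|\le2\eta r$ with probability at least $1-2n/(\eta J)$.

The proof is in Appendix C.

**Theorem 4** (Floor for every network size). Under the conditions of Lemma 2, suppose that $\nu\ge(1-\eta)\delta+\eta r$. For every $N$, every $\sigma\ge0$, and every estimator with bounded risk on $\mathcal C(\nu)$,

$$\sup_{\mathcal C(\nu)}\|\mathbb E\hat u-u^o\|\ge\delta_\eta .$$

Hence $\mathcal R(\nu)\ge\delta_\eta^2$. For $\nu=r$, the smallest worst-case mean error of such estimators satisfies

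$$\frac{\delta}{\big(1+\sqrt{2n/J}\big)^2}\le\inf_{\hat u}\sup_{\mathcal C(r)}\|\mathbb E\hat u-u^o\|\le\delta.\tag{9}$$

*Proof.* Draw the nodes independently from $\Pi_+$, or independently from $\Pi_-$. By property 1, every draw belongs to $\mathcal C(\nu)$. The expectation of $\hat u$ is the same in both cases, while the expectations of $u^o$ differ by $2\delta_\eta e_1$. In one of the two cases, the average of the mean error therefore has norm at least $\delta_\eta$.

For $\nu=r$, every $\eta$ is allowed. The identity $\min_\eta\big(\frac1{1-\eta}+\frac b\eta\big)=(1+\sqrt b)^2$ gives the left side of (9). The right side is Theorem 1. ∎

For $\nu=r$, Algorithm A is thus optimal in the mean up to a factor $1+o(1)$ when $n=o(\sqrt{L-M})$. It is optimal up to a factor $O(n)$ for all $n\le(L-M-1)/3$. Both statements hold for every $N$.

### D. Minimax risk for long filters

**Corollary 1** (Extent of the floor). Fix $\kappa,r,\sigma,M$ and let $L\to\infty$. The integers $n$ and $N$ may depend on $L$.

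- (a) If $\log(NL)=o(L/(n\tau))$, then $\mathcal R(0)\ge(1-o(1))\delta^2$.
- (b) If $n\tau\le L$ and $\tau\log N/(n^2L)\to\infty$, then $\mathcal R(0)=o(\delta^2)$.
- (c) If $\nu>0$ is fixed and $n=o(\sqrt L)$, then $\mathcal R(\nu)\ge(1-o(1))\delta^2$, uniformly in $N$.
- (d) If $n$ is fixed and $N/L^{n-1}\to\infty$, then $\mathcal R(\nu)\to\delta^2$ for each fixed $\nu>0$. The same holds for $\nu=0$ if also $\log N=o(L)$. Algorithm A attains these limits.

*Proof.* For (a), let $\eta\to0$ slowly enough in Theorem 3.

For (b), put $\Lambda=L/\tau\ge n$ and $A=\log N/(n^2\Lambda)\to\infty$. The choice $\epsilon=2e^{-\sqrt A\Lambda}$ eventually satisfies (6). It also gives $\epsilon\tau\to0$, because $\tau\le(2\gamma)^n$.

For (c), take $\eta=\sqrt{n/J}\to0$. If $\delta\le\nu/2$, Theorem 4 applies for large $L$. If $\delta>\nu/2$, draw the nodes independently from $\Pi_\pm$. By property 3, the quantity $\frac1N\sum_k|u_k\mp\delta|^2$ has expectation $o(1)$, uniformly in $N$. This quantity bounds both the spread in (2) and $\|u^o\mp\delta e_1\|^2$. In particular, the network lies in $\mathcal C(\nu)$ with probability $1-o(1)$.

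We may project $\hat u$ onto the ball of radius $r$, so that the loss is at most $4r^2$. The two data laws agree, so the argument of Theorem 3 gives an average risk of at least $\delta^2-o(1)$. Draws outside $\mathcal C(\nu)$ contribute $o(1)$. Since $\delta>\nu/2$, this proves (c).

Part (d) follows from (a), (c) and Theorem 1. ∎

## V. Numerical illustration

We evaluate the bounds for $\kappa=100$, $\nu=r$, and a required worst-case mean error of $0.01r$. The entries come from the formulas above and hold for every $N$. No simulations were run.

| Method | Samples per node |
|---|---|
| Algorithms of [1], constant step size and identity gain | at least 231 |
| Algorithm A | 27 suffice |
| Any estimator, $L-M=10^3$, by (9) | at least 20 |
| Any estimator, $L-M=10^5$, by (9) | at least 26 |

The table concerns the mean error only. Our variance bound for Algorithm A is small only in very large networks.

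## VI. Conclusion and perspectives

For long Gaussian filters with unknown node-specific covariances, agents cannot freely replace samples. The number of samples needed for a given mean error can be reduced from order $\kappa$ to order $\sqrt\kappa$, and the resulting Chebyshev level is an error floor with a sharp constant. Under exact agreement, in the range covered by Corollary 1(a) and (b), the floor ends when $\log N$ is of order $L/\tau$, up to factors polynomial in $n$. Under any fixed tolerance for disagreement, with $n=o(\sqrt L)$, no network size removes it.

Three questions are not settled here: the gap of order $n^3$ between the two thresholds for $\log N$, the exact risk when $N$ is of order $L^{n-1}$ or smaller, and the extension to other regressor distributions.

## Appendix A. A family of node models

**Interpolation weights.** Let $1/\kappa=\lambda_0<\dots<\lambda_n=1$ be the points at which $q(\lambda_s)=(-1)^s/\tau$. Put $\ell_s=\prod_{i\ne s}\lambda_i/(\lambda_i-\lambda_s)$. Lagrange interpolation gives

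$$\sum_{s=0}^n\ell_s\,p(\lambda_s)=p(0)\qquad\text{whenever }\deg p\le n.\tag{10}$$

The sign of $\ell_s$ is $(-1)^s$. Taking $p=1$ and $p=q$ shows that $\sum_s\ell_s=1$ and $\sum_s|\ell_s|=\tau$. Write $\pi_s=|\ell_s|/\tau$ and $\ell(y)=\sum_s\ell_sy_s$.

**Models.** Call $(m,y)$ *admissible* if $m_0,\dots,m_n\ge2$ are integers and $y\in[-1,1]^{n+1}$. In dimension $|m|=\sum_sm_s$, let $R$ have eigenvalue $\lambda_s$ with multiplicity $m_s$. In the $s$th eigenspace, choose vectors with

$$\|\theta^{(s)}\|^2=\pi_s,\qquad\|w^{(s)}\|^2=r^2\pi_s,\qquad(\theta^{(s)})^*w^{(s)}=\delta\ell_sy_s .$$

This is possible because $m_s\ge2$ and $|\delta\ell_sy_s|\le r\pi_s$. The sums $\theta=\sum_s\theta^{(s)}$ and $w=\sum_sw^{(s)}$ satisfy

$$\|\theta\|=1,\qquad\|w\|=r,\qquad u=\theta^*w=\delta\,\ell(y).\tag{11}$$

Stack $n$ samples from this model into a matrix $X$ and a vector $d$. Let $Q_{m,y}$ be the law of $(XX^*,X\theta,d)$. The sample space of this statistic does not depend on $|m|$.

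**Embedding.** Put $D=L-M+1$. When $|m|=D$, identify $\theta$ with $\theta_1$, and identify its orthogonal complement with $\operatorname{span}(\Theta)^\perp$ through a Haar-distributed unitary map. Give $\theta_2,\dots,\theta_M$ independent unit-variance regressors and zero weights. These coordinates carry no information. Every distribution on admissible pairs with $|m|=D$ now defines a prior.

The resulting law of $(X,d)$ is invariant under right multiplication of $X$ by unitary maps fixing $\theta$. Two matrices with the same $(XX^*,X\theta)$ differ by such a map. Hence the data law is obtained from the mixture of the $Q_{m,y}$ through a Markov kernel that does not depend on the prior. It suffices to compare these mixtures.

**Transform.** For an $n\times n$ matrix $\Gamma\succeq0$ and vectors $f,g\in\mathbb C^n$, define

$$\widehat Q_{m,y}=\mathbb E\exp\big(-\operatorname{trace}(\Gamma XX^*)+2\mathrm j\operatorname{Re}\{f^*X\theta+g^*d\}\big).$$

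This Fourier–Laplace transform determines finite signed measures on the sample space. Let $t_1,\dots,t_n$ be the eigenvalues of $\Gamma$, and let $f_i,g_i$ be coordinates in its eigenbasis. A unitary transformation of the $n$ samples preserves their law, so the expectation factors over $i$. For one regressor,

$$\mathbb E\,e^{-t\|x\|^2+2\mathrm j\operatorname{Re}\{xv\}}=\frac{\exp\big(-v^*R(I+tR)^{-1}v\big)}{\det(I+tR)} .$$

Applying this with $v=\bar f_i\theta+\bar g_iw$ gives

$$\widehat Q_{m,y}=\omega^mH(y),\qquad\omega^m=\prod_s\omega_s^{m_s},\qquad\omega_s=\prod_{i=1}^n\frac1{1+t_i\lambda_s},\tag{12}$$

where

$$H(y)=H_0\exp\Big(-2\delta\sum_{i=1}^n\operatorname{Re}\{f_i\bar g_i\}\sum_{s=0}^n\frac{\ell_s\lambda_sy_s}{1+t_i\lambda_s}\Big).$$

The factor $H_0$ includes the noise term and depends on neither $m$ nor $y$.

**A differential identity.** Set $\mathcal D=\sum_s\omega_s^{-1}\partial_s$, where $\partial_s=\partial/\partial y_s$. Apply (10) to the polynomials $\lambda\prod_{i'\ne i}(1+t_{i'}\lambda)$ and $\prod_i(1+t_i\lambda)$. We obtain

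$$\mathcal DH=0,\qquad\mathcal D\,\ell(y)=1.\tag{13}$$

The sample size enters here: with $n$ samples, these polynomials have degree at most $n$.

In both proofs below we use the notation $\rho_s=\omega_s/\omega_0$ and $\Delta_s=y_s-y_0$ for $s\ge1$, and $h_0=1-\eta$. By (12), multiplication by $\rho_s$ moves one eigenvalue from $\lambda_0$ to $\lambda_s$ without changing the dimension.

## Appendix B. Proof of Lemma 1

Set

$$\varepsilon=\frac\eta{2\tau},\qquad W=\Big\lfloor\frac{D-3n-3}{2n}\Big\rfloor,\qquad K=\Big\lfloor\frac W{2\varepsilon}\Big\rfloor,\qquad E=K\varepsilon^2 .$$

The hypothesis gives $W\ge(L-M)/(4n)$, and we have $K\ge W/(4\varepsilon)$. Thus $E/4\ge\eta(L-M)/(128n\tau)$, and it suffices to obtain the distance $8L^2e^{-E/4}$.

If this number is at least one, take $y=\pm h_0(1,\dots,1)$ and any admissible $m$ with $|m|=D$. Otherwise $E\ge1$ and $4ne^{-E/2}\le1$, which we now assume.

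**Step 1: a nonnegative solution.** For $s\ge1$, consider the Laurent polynomial

$$P_s=\frac{1-y_0^2}4\,\rho_s^{-1}+\frac{1+y_0y_s}2+\frac{1-y_s^2}4\,\rho_s .$$

For $y\in[-1,1]^{n+1}$, its coefficients are nonnegative and sum to $1-\Delta_s^2/4$. Its derivatives are

$$\partial_0P_s=\tfrac12(y_s-y_0\rho_s^{-1}),\qquad\partial_sP_s=\tfrac12(y_0-y_s\rho_s),\tag{14}$$

so $\partial_0P_s+\rho_s^{-1}\partial_sP_s=0$ identically in $\rho_s$. Writing $P_s^K=\sum_jp_j(y_0,y_s)\rho_s^j$, we get $\partial_0p_j+\partial_sp_{j+1}=0$ for all $j$.

**Step 2: truncation.** Let $\varphi_s=\sum_{|j|\le W}p_j\rho_s^j$. The preceding relation cancels all but two terms of $\mathcal D\varphi_s$:

$$\mathcal D\varphi_s=(\partial_0p_W)\,\rho_s^W\omega_0^{-1}+(\partial_sp_{-W})\,\rho_s^{-W}\omega_s^{-1}.\tag{15}$$

Suppose that $|\Delta_s|\le\varepsilon$. The normalized coefficients of $P_s$ form the law of a step in $\{-1,0,1\}$. Its mean has modulus $|y_0^2-y_s^2|/(4-\Delta_s^2)\le\varepsilon$. Since $K\varepsilon\le W/2$, Hoeffding's inequality shows that a sum of at most $K$ independent such steps is at least $W$ with probability at most $e^{-W^2/(8K)}\le e^{-E/2}$. The same bound holds for the sum to be at most $-W$.

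Let $|\cdot|_1$ denote the sum of the absolute values of the coefficients. Use $\partial P_s^K=KP_s^{K-1}\partial P_s$ together with (14) and (15). We obtain

$$1-2e^{-E/2}\le\frac{|\varphi_s|_1}{(1-\Delta_s^2/4)^K}\le1,\qquad|\mathcal D\varphi_s|_1\le2Ke^{-E/2}.\tag{16}$$

**Step 3: the priors.** Take $h=\ell(y)$ and $\Delta=(\Delta_1,\dots,\Delta_n)$ as coordinates, and consider the box $|h|\le h_0$, $|\Delta_s|\le\varepsilon$. On this box,

$$|y_s-h|=\Big|\sum_i\ell_i(y_s-y_i)\Big|\le2\varepsilon\tau=\eta,$$

so $|y_s|\le1$. Define

$$m^0=\big(D-n(W+3),\,W+3,\dots,W+3\big),\qquad F(h,\Delta)=\omega^{m^0}H(y)\prod_{s=1}^n\varphi_s .$$

Every monomial $\omega^m$ in $F$ has $|m|=D$, all $m_s\ge3$, and a nonnegative coefficient. By (12), the integrals $\int F(\pm h_0,\Delta)\,d\Delta$ are therefore transforms of mixtures under two nonnegative measures on admissible pairs.

These measures have the same mass, because the $p_j$ are unchanged under $y\mapsto-y$. Put

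$$Z=\int_{-\varepsilon}^{\varepsilon}(1-b^2/4)^K\,db .$$

By (16), the common mass is at least $(1-2ne^{-E/2})Z^n\ge Z^n/2$. Restricting the integral to $|b|\le K^{-1/2}\le\varepsilon$ shows that $Z\ge K^{-1/2}$.

Normalize the two measures to obtain the priors. By (11), they have $u=\pm h_0\delta$ exactly.

**Step 4: the distance.** By (13), in the new coordinates,

$$\mathcal D=\frac\partial{\partial h}+\sum_{s=1}^n(\omega_s^{-1}-\omega_0^{-1})\frac\partial{\partial\Delta_s}.$$

Integration over the box gives

$$\int\big[F(h_0,\Delta)-F(-h_0,\Delta)\big]d\Delta=\int\mathcal DF\,dh\,d\Delta-\sum_{s=1}^n(\omega_s^{-1}-\omega_0^{-1})\int\big[F\big]_{\Delta_s=-\varepsilon}^{\Delta_s=\varepsilon}\,dh\prod_{i\ne s}d\Delta_i .\tag{17}$$

Since $\mathcal DH=0$, we have $\mathcal DF=\omega^{m^0}H\sum_s(\mathcal D\varphi_s)\prod_{i\ne s}\varphi_i$.

Every monomial on the right of (17) has all $m_s\ge2$. The right side is thus the transform of a signed mixture of the probability laws $Q_{m,y}$. These laws have $|m|=D-1$, which is harmless because they live on the same sample space and serve only to bound the difference.

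By (16), the total absolute weight of the signed mixture is at most

$$8n\varepsilon Ke^{-E/2}Z^{n-1}+8ne^{-E/4}Z^{n-1}\le8n(1+\varepsilon K)\sqrt K\,e^{-E/4}Z^n\le8L^2e^{-E/4}Z^n .$$

The last inequality uses $n(1+W/2)\le L$ and $\sqrt K\le K\varepsilon\le L$. By uniqueness of the transform, this bounds the total variation norm of the difference of the two unnormalized mixtures. Divide by their mass, which is at least $Z^n/2$, and by two to pass from the norm to the distance. The result is $8L^2e^{-E/4}$. ∎

## Appendix C. Proof of Lemma 2

Parametrize the multiplicities by $j_1,\dots,j_n\in\{0,\dots,J\}$ through

$$m_s=2+j_s\quad(s\ge1),\qquad m_0=D-2n-\sum_{s=1}^nj_s .$$

The hypothesis gives $J\ge1$ and $m_0\ge2$. Use the coordinates $(y_0,\Delta)$ on the box $|y_0|\le h_0$, $|\Delta_s|\le\eta$. All the resulting pairs are admissible and have $|m|=D$.

Start from the product distribution in which $y_0$ and the $\Delta_s$ are uniform on their intervals, and the $j_s$ are uniform on $\{1,\dots,J\}$. Let $A_\pm$ be obtained from it by setting $y_0=\pm h_0$. For $j\in\{0,J\}$, let $B_{s,j,\pm}$ be obtained from it by setting $j_s=j$ and $\Delta_s=\pm\eta$. A hat denotes the transform of the corresponding mixture.

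Define

$$m^0=(D-2n,2,\dots,2),\qquad\varphi_s=\frac1J\sum_{j=1}^J\rho_s^j,\qquad F=\omega^{m^0}H(y)\prod_{s=1}^n\varphi_s .$$

The factors $\varphi_s$ do not depend on $y$, so (13) gives

$$0=\omega_0\mathcal DF=\frac{\partial F}{\partial y_0}\Big|_{\Delta}+\sum_{s=1}^n(\rho_s^{-1}-1)\frac{\partial F}{\partial\Delta_s}.$$

Moreover, $(\rho_s^{-1}-1)\varphi_s=(1-\rho_s^J)/J$. Integrate over $y_0$ and average over $\Delta$. With $a=h_0/(\eta J)$, this yields

$$\widehat A_+-\widehat A_-+a\sum_{s=1}^n\big(\widehat B_{s,0,+}-\widehat B_{s,0,-}-\widehat B_{s,J,+}+\widehat B_{s,J,-}\big)=0 .$$

Consequently, the two priors

$$\Pi_\pm=\frac1{1+2na}\Big[A_\pm+a\sum_{s=1}^n\big(B_{s,0,\pm}+B_{s,J,\mp}\big)\Big]$$

have the same data law.

By (11), $u=\delta y_0+\delta\sum_{s\ge1}\ell_s\Delta_s$, and the second term has modulus at most $\eta r$. This proves property 1.

The $B$-terms of $\Pi_+$ and $\Pi_-$ induce the same measure on $y$, and $u$ has mean $\pm h_0\delta$ under $A_\pm$. The means of $u$ therefore differ by $2h_0\delta/(1+2na)=2\delta_\eta$. This proves property 2.

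Finally, $A_\pm$ has weight at least $1-2n/(\eta J)$ in $\Pi_\pm$, and under it $|u\mp\delta|\le\eta\delta+\eta r\le2\eta r$. This proves property 3. ∎
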